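\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\title{On the use of the heat equation for recovering a density\\ from its K-transform}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The geometric quantiles of a random vector in $\R^d$ are obtained by inverting the gradient (the K-transform) of its mean distance function (the K-function). For a bounded density in odd dimension $d=2N+1\geq3$, Chakroborty, Iyer and Trindade showed that the first $N$ poly-Laplacians of the K-function exist everywhere, and that the next one is a multiple of the density almost everywhere. In this article we give a short, self-contained proof of both statements, and correct their constants. We write the K-transform as an integral over time, with weight $t^N$, of the gradient of the heat flow started at the density. Each Laplacian then lowers the exponent of the weight by one, through an integration by parts in $t$, and the density is the boundary term that is left when the exponent is zero. The argument needs no excision of singularities, Green's identities, or Fourier transforms, and it quotes no result on Poisson's equation.
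\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

On the real line, one differentiation leads from a distribution function to its density. For the multivariate substitutes of the distribution function the passage is less obvious. It matters in applications such as outlier detection, where one hopes that extreme quantiles point to regions of low density.

A widely used substitute comes from the work of Chaudhuri \cite{chaudhuri} and Koltchinskii \cite{koltchinskii}. To a random vector $X$ in $\R^d$ it attaches the convex function
\[
f(s)=\E\bigl(|s-X|-|X|\bigr),
\]
where $|\cdot|$ is the Euclidean norm. In the terminology of \cite{cit}, $f$ is the \emph{K-function} and $\nabla f$ is the \emph{K-transform}; inverting the latter gives the geometric quantiles, or M-quantiles. If $d=1$ and $X$ has distribution function $F$ and density $\rho$, then $f'=2F-1$, so that $f''=2\rho$ almost everywhere.

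Chakroborty, Iyer and Trindade \cite[Theorem 3.6 and Corollary 1]{cit} extend this relation to bounded densities in dimension $d=2N+1\geq3$. Their result has two parts. For $1\leq j\leq N$, the poly-Laplacian $\Delta^jf(s)$ exists at every $s$ and is a multiple of $\E|s-X|^{1-2j}$. Furthermore, $\Delta^{N+1}f$ is a multiple of $\rho$ almost everywhere. The first part rests on three lemmas about the singular integrals $\E|s-X|^{-k}$, whose gradients and Hessians are found by removing a ball around the singularity and shrinking it. The second part invokes, without proof, the fact that the Newtonian potential of $\rho$ solves Poisson's equation almost everywhere.

Two earlier papers are closely related. Lyons and Zumbrun \cite{lz} show that in odd dimensions $\Delta^{N+1}f$ is a multiple of the law of $X$, in the sense of distributions, whatever that law may be. Their argument, which applies Green's second identity on a ball with a small hole, is the shortest we know for that statement. Konen \cite{konen} uses Fourier analysis to obtain an equation in every dimension, nonlocal when $d$ is even, and studies the regularity of the K-transform; see also \cite{hk}. A distributional identity does not by itself give the pointwise assertions of \cite{cit}. The standard way to complete it is to justify differentiation across the singularity, as in \cite[Lemma 4.1]{gt}, and then to apply a regularity theorem for the Newtonian potential, such as \cite[Theorem 9.9]{gt}.

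In this article we derive the whole result from one formula. If $\rho_t$ is the solution of the heat equation with initial value $\rho$, then $\nabla f$ is a constant times $\int_0^\infty t^N\,\nabla\rho_t\,dt$. This has the following consequences.
\begin{itemize}
\item The integrand is smooth. A single scaling bound therefore permits every differentiation up to order $d$, by dominated convergence, and takes the place of the three lemmas of \cite{cit}.
\item The Laplacian acts on $\rho_t$ as $\partial_t$. Integration by parts in the one variable $t$ thus yields all the poly-Laplacians, and the density itself, with no appeal to a fundamental solution.
\item Cutting off the integral near $t=0$ gives smooth approximations for which the last equation can be checked directly. A brief $L^2$ argument carries it to the limit, with classical partial derivatives at almost every point.
\end{itemize}
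Two constants are misprinted in \cite{cit}, and we prove the result with the correct ones (Remark~\ref{rem:constants}). Section~\ref{sec:def} fixes the notation, Section~\ref{sec:results} states the results, and Section~\ref{sec:ball} tests them on an example. The appendices contain the proofs.

The tools that we combine are classical. Writing a Riesz potential as a time integral of the heat flow, and reading off its regularity from heat kernel bounds, is the method of semigroups surveyed by Stinga \cite{stinga}. Gaussians were also used by Walther \cite{walther} to prove the Cram\'er--Wold theorem, which is the subject of \cite{lz}. The $L^2$ identity in Appendix~\ref{app:cor} is the elementary case $p=2$ of the Calder\'on--Zygmund inequality \cite[Section 9.4]{gt}, whose role in Poisson's equation goes back to Lichtenstein and Friedrichs \cite{friedrichs}. The restriction to lines that follows it is the usual argument for Sobolev functions \cite[Section 2.1]{ziemer}. Both steps are written out in full. Our contribution is the use of these tools to shorten the proof.

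\section{The K-transform: Definition and Gaussian Smoothing}\label{sec:def}

Throughout, $d=2N+1\geq3$ is odd, and $X$ is a random vector in $\R^d$ whose law $\mu$ has an essentially bounded density $\rho$. No moment or continuity assumption is made. Unless we say otherwise, derivatives are classical, and $\Delta u(s)=\sum_{i=1}^d\partial_i^2u(s)$ wherever these $d$ partial derivatives exist. The symbol $D^k$ stands for any partial derivative of order $k$ in the space variable.

The K-function and K-transform of $\mu$ are
\begin{equation}\label{eq:K}
f_\mu(s)=\E\bigl(|s-X|-|X|\bigr),\qquad
\nabla f_\mu(s)=\E\left(\frac{s-X}{|s-X|}\right).
\end{equation}
The second formula follows from the first by dominated convergence, since the difference quotients of the norm are bounded by $1$ and $P(X=s)=0$.

For $t>0$, define the heat kernel and the smoothed density by
\[
g_t(z)=(4\pi t)^{-d/2}e^{-|z|^2/(4t)},\qquad
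\rho_t(s)=(g_t*\rho)(s)=\E\,g_t(s-X).
\]
Every derivative of $g_t(z)$ is bounded in $z$, locally uniformly in $t$. Hence $\rho_t(s)$ is smooth in $(t,s)$, it may be differentiated under the expectation, and it inherits from $g_t$ the heat equation
\begin{equation}\label{eq:heat}
\Delta\rho_t=\partial_t\rho_t .
\end{equation}

We will evaluate only one integral. Put $c=2(4\pi)^N$. For $z\neq0$ and an integer $j\geq1$, the substitution $u=|z|^2/(4t)$ gives
\begin{equation}\label{eq:gamma}
c\int_0^\infty t^{N-j}g_t(z)\,dt
=\frac{\Gamma(j-\frac12)}{\sqrt\pi}\left(\frac{2}{|z|}\right)^{2j-1}
=\frac{2^j\,(2j-3)!!}{|z|^{2j-1}},
\end{equation}
where $(2j-3)!!=1\cdot3\cdots(2j-3)$ and $(-1)!!=1$.

Besides the basic theorems of integration, we use two textbook facts. If $u\in L^2(\R^d)$, then $g_t*u\to u$ in $L^2$ as $t\to0$. If $h$ is locally integrable on $\R$, then its indefinite integral has derivative $h$ almost everywhere (Lebesgue's theorem).

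\section{The K-transform in Relation to the Heat Equation}\label{sec:results}

The first lemma is the formula on which the proof rests. It expresses the K-transform as a superposition, over all bandwidths, of the gradients of the smoothed densities.

\begin{lemma}\label{lem:rep}
For every $s\in\R^d$,
\begin{equation}\label{eq:rep}
\nabla f_\mu(s)=-c\int_0^\infty t^N\,\nabla\rho_t(s)\,dt,
\end{equation}
and the integral converges absolutely.
\end{lemma}

The second lemma tells us how often such an integral may be differentiated.

\begin{lemma}\label{lem:bound}
For each $k\geq0$ there is a constant $C_k$ such that
\begin{equation}\label{eq:bound}
|D^k\rho_t(s)|\leq C_k\,t^{-k/2}\min(1,t^{-d/2})\qquad\text{for all }s\in\R^d,\ t>0.
\end{equation}
In particular, $t^mD^k\rho_t(s)$ is dominated, uniformly in $s$, by an integrable function of $t\in(0,\infty)$ whenever
\begin{equation}\label{eq:range}
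k<2m+2<k+d.
\end{equation}
\end{lemma}

The mechanism of the proof can now be seen. By \eqref{eq:heat} and an integration by parts, the Laplacian turns the weight $t^m$ into $-m\,t^{m-1}$. Because $d$ is odd, $N$ is an integer, and after $N$ steps the weight is constant. One more Laplacian formally produces $\int_0^\infty\partial_t\rho_t\,dt=-\rho$. The theorem records the first $N$ steps, and the corollary the last one.

\begin{theorem}\label{thm:main}
Let $d=2N+1\geq3$, and let $\mu$ be a probability measure on $\R^d$ with a bounded density $\rho$. Then $f_\mu\in C^d(\R^d)$, and for every $s\in\R^d$ and $j=1,\ldots,N$,
\begin{equation}\label{eq:main}
\Delta^jf_\mu(s)=(-1)^{j+1}\,(2j-3)!!\;(d-1)(d-3)\cdots(d-2j+1)\;
\E\left(\frac1{|s-X|^{2j-1}}\right),
\end{equation}
the expectation being finite.
\end{theorem}

\begin{corollary}\label{cor:main}
Under the same hypotheses, for almost every $s\in\R^d$ the partial derivatives $\partial_i^2\Delta^Nf_\mu(s)$, $i=1,\ldots,d$, exist, and
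\begin{equation}\label{eq:density}
\Delta^{N+1}f_\mu(s)=\alpha\,\rho(s),\qquad \alpha=2\,(-4\pi)^N\,N!\,.
\end{equation}
The equation also holds in the sense of distributions.
\end{corollary}

For instance, when $d=7$ the successive poly-Laplacians of $f_\mu$ are
\[
6\,\E|s-X|^{-1},\qquad -24\,\E|s-X|^{-3},\qquad 144\,\E|s-X|^{-5},\qquad -768\,\pi^3\rho(s).
\]

\begin{remark}\label{rem:constants}
The formula printed in \cite[Theorem 3.6]{cit} lacks the factor $(2j-3)!!$, which equals $1$ for $j\leq2$. The recursion in the proof given there does produce this factor. The constant printed in \cite[Corollary 1]{cit} must be multiplied by $-(d-4)!!$, which accounts for the same omission and for the sign of the fundamental solution. Our value of $\alpha$ agrees with the constant in the distributional identity of \cite{lz}.
\end{remark}

\section{The unit ball example for $\R^3$}\label{sec:ball}

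An explicit case gives an independent check of the sign of $\alpha$. Let $X$ be uniform on the unit ball of $\R^3$, and write $r=|s|$. For $r,u>0$, the mean of $|s-x|$ over the sphere $|x|=u$ is $\bigl((r+u)^3-|r-u|^3\bigr)/(6ru)$. Integrating against $3u^2\,du$ on $[0,1]$ and subtracting $\E|X|=3/4$, we find
\[
f_\mu(s)=\begin{cases}\dfrac{r^2}{2}-\dfrac{r^4}{20},& r\leq1,\\[8pt]
r+\dfrac1{5r}-\dfrac34,& r\geq1,\end{cases}
\qquad\qquad
\Delta f_\mu(s)=\begin{cases}3-r^2,& r\leq1,\\[4pt] 2/r,& r\geq1.\end{cases}
\]
Thus $\Delta^2f_\mu$ vanishes outside the ball and equals $-6$ inside, where $\rho=3/(4\pi)$. This confirms that $\alpha=-8\pi$, whereas the expression in \cite{cit} gives $8\pi$.

At $s=(1,0,0)$, the one-sided derivatives of $\partial_1\Delta f_\mu$ in the first coordinate are $-2$ and $4$. Hence $C^d$ cannot be replaced by $C^{d+1}$ in Theorem~\ref{thm:main}, nor ``almost every'' by ``every'' in Corollary~\ref{cor:main}.

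\section{Conclusion}

The K-transform is an integral of the gradient of the heat flow against the weight $t^{(d-1)/2}$. Once it is written in this form, its smoothness follows from scaling, and its relation to the density follows from calculus in the time variable. The formula also shows where the parity of the dimension enters: repeated differentiation reduces the weight to a constant precisely when $d$ is odd.

\appendix

\section{Proof of Lemma \ref{lem:rep}}

\begin{proof}
Since $\nabla g_t(z)=-z\,g_t(z)/(2t)$, the case $j=1$ of \eqref{eq:gamma} gives, for $z\neq0$,
\[
-c\int_0^\infty t^N\,\nabla g_t(z)\,dt=\frac z{|z|},\qquad
c\int_0^\infty t^N\,|\nabla g_t(z)|\,dt=1 .
\]
Put $z=s-X$ in the first identity, take expectations, and use \eqref{eq:K}. The second identity justifies the use of Fubini's theorem.
\end{proof}

\section{Proof of Lemma \ref{lem:bound}}

\begin{proof}
By scaling, $D^kg_t(z)=t^{-(k+d)/2}(D^kg_1)(z/\sqrt t)$. The convolution $D^k\rho_t=(D^kg_t)*\rho$ is therefore bounded in absolute value by each of
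\[
\|D^kg_t\|_{L^1}\|\rho\|_{L^\infty}=t^{-k/2}\|D^kg_1\|_{L^1}\|\rho\|_{L^\infty},\qquad
\|D^kg_t\|_{L^\infty}\|\rho\|_{L^1}=t^{-(k+d)/2}\|D^kg_1\|_{L^\infty}.
\]
The two inequalities in \eqref{eq:range} give integrability at $0$ and at $\infty$, respectively.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}

\begin{proof}
For $m=N$, condition \eqref{eq:range} reads $2\leq k\leq d$. We may thus differentiate \eqref{eq:rep} under the integral sign $d-1$ times, with continuous derivatives, and so $f_\mu\in C^d$. For $m=0,\ldots,N-1$, the condition holds for $0\leq k\leq2m+1$, and in the same way
\[
U_m(s)=\int_0^\infty t^m\rho_t(s)\,dt
\]
is finite and may be differentiated under the integral sign $2m+1$ times.

If $1\leq m\leq N$, then $t^m\rho_t\to0$ as $t\to0$ and as $t\to\infty$, by \eqref{eq:bound}. Hence
\[
\int_0^\infty t^m\,\Delta\rho_t\,dt=\int_0^\infty t^m\,\partial_t\rho_t\,dt=-m\,U_{m-1}.
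\]
This says that $\Delta f_\mu=cN\,U_{N-1}$, and that $\Delta U_m=-m\,U_{m-1}$ for $1\leq m\leq N-1$. Consequently,
\begin{equation}\label{eq:ladder}
\Delta^jf_\mu=(-1)^{j+1}\,N(N-1)\cdots(N-j+1)\;c\,U_{N-j},\qquad j=1,\ldots,N.
\end{equation}
By \eqref{eq:gamma} and Tonelli's theorem, $c\,U_{N-j}(s)=2^j(2j-3)!!\;\E|s-X|^{1-2j}$. Since $2N=d-1$, this is \eqref{eq:main}.
\end{proof}

\section{Proof of Corollary \ref{cor:main}}\label{app:cor}

\begin{proof}
By \eqref{eq:ladder}, $\Delta^Nf_\mu=-\alpha\,U_0$, so we must show that $\Delta U_0=-\rho$. For $\varepsilon>0$ let $V_\varepsilon=\int_\varepsilon^\infty\rho_t\,dt$. By \eqref{eq:bound}, this integral may be differentiated under the integral sign to any order, and $V_\varepsilon\to U_0$ and $\nabla V_\varepsilon\to\nabla U_0$ uniformly as $\varepsilon\to0$. Being bounded and integrable, $\rho$ lies in $L^2$, and so
\begin{equation}\label{eq:last}
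\Delta V_\varepsilon=\int_\varepsilon^\infty\partial_t\rho_t\,dt=-\rho_\varepsilon\longrightarrow-\rho\qquad\text{in }L^2(\R^d).
\end{equation}
This proves the equation in the sense of distributions.

For the pointwise statement, we first show that each term of $\Delta V_\varepsilon$ converges. The difference $w=V_\varepsilon-V_\delta$ is the convolution of $\rho$ with the Schwartz function $\int_\varepsilon^\delta g_t\,dt$, so $w$ and all its derivatives lie in $L^2$. Two integrations by parts give
\[
\|\rho_\varepsilon-\rho_\delta\|_{L^2}^2=\|\Delta w\|_{L^2}^2
=\sum_{i,l}\int\partial_i^2w\;\partial_l^2w
=\sum_{i,l}\|\partial_i\partial_lw\|_{L^2}^2 .
\]
Thus $\partial_i^2V_\varepsilon$ is Cauchy in $L^2$ as $\varepsilon\to0$. Call its limit $h_i$. By \eqref{eq:last}, $\sum_ih_i=-\rho$ almost everywhere.

It remains to see that $\partial_i^2U_0=h_i$ almost everywhere. Fix $i$, and choose $\varepsilon_n\to0$ with $\sum_n\|\partial_i^2V_{\varepsilon_n}-h_i\|_{L^2}^2<\infty$. By Tonelli's theorem, $\partial_i^2V_{\varepsilon_n}-h_i\to0$ in $L^2(\ell)$ for almost every line $\ell$ parallel to the $i$th coordinate vector $e_i$. On such a line we may pass to the limit in the fundamental theorem of calculus for $\partial_iV_{\varepsilon_n}$, obtaining
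\[
\partial_iU_0(s+\tau e_i)-\partial_iU_0(s)=\int_0^\tau h_i(s+ue_i)\,du,\qquad s\in\ell,\ \tau\in\R .
\]
By Lebesgue's theorem, $\partial_i^2U_0$ exists and equals $h_i$ at almost every point of $\ell$. The subset of $\R^d$ on which this fails is measurable, because $\partial_iU_0$ is continuous, and so it is null by Fubini's theorem. Summing over $i$ gives $\Delta U_0=-\rho$ almost everywhere.
\end{proof}

\end{document}
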